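# The Lookahead Spectra of Delay Games with Weak Aggregations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which amounts of lookahead can a winning condition with a weak aggregation tell apart? Zimmermann's framework for finite-state strategies in delay games handles such conditions for constant lookahead only. We determine what holds for arbitrary lookahead. As in that framework, the aggregation is computed by a finite monitor and the acceptance condition is otherwise unrestricted. The *spectrum* of a condition is the set of delay functions with which the delaying player wins after a finite increase of her initial lookahead. We prove that the spectra are exactly the upward-closed sets of an explicit preorder, which compares delay functions up to a quasi-isometric change of time. Our conditions are $F_\sigma$ for countably generated sets and rely on the axiom of choice in general. As a consequence, the coefficient of a lookahead $a t^\theta$ never affects membership in a spectrum if $\theta\neq 1$, while any two coefficients can be separated if $\theta=1$. We also show that the necessary increase of the initial lookahead cannot be bounded in the sizes of the automaton and the monitor.

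## 1 Introduction

Which amounts of lookahead can a winning condition tell apart? In a delay game, Player $O$ answers each letter of Player $I$ only after seeing some of his later letters, and a delay function prescribes how many. Suppose that he plays bits separated by blanks and that she has to guess each bit in advance. He can always force infinitely many errors by waiting long enough. However, the faster her lookahead grows, the longer he has to wait. So, if she only has to keep her errors rare, the growth rate of the lookahead decides the game.

Nothing of this kind happens for $\omega$-regular conditions, where constant lookahead is as good as any [2, 7]. Zimmermann [12] isolated a reason in his work on finite-state strategies (see also the journal version with Winter [9]). An *aggregation* assigns one of finitely many values to each piece of a run, such that acceptance is preserved when pieces are replaced by pieces of the same value. For a *strong* aggregation, the new pieces have to be of bounded length. For a *weak* one, both the old and the new pieces have to be. We always assume that aggregations are computed by a finite monitor.

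With a strong aggregation, a constant lookahead that is exponential in the sizes of the automaton and the monitor can replace any lookahead. With a weak one, it is only shown to replace any *constant* lookahead. Some restriction is necessary: max-regular conditions have weak aggregations, and one of them requires unbounded lookahead [10, 11]. But for max-regular conditions, all unbounded lookaheads are equally good, once the initial lookahead exceeds a threshold determined by the size of the automaton [10]. This leaves room for a similar extension of the whole framework.

We determine how far the framework extends. Call a condition with a weak aggregation *weakly aggregable*, and let its *spectrum* be the set of delay functions with which Player $O$ wins after a finite increase of her initial lookahead. Let $F(t)$ and $G(t)$ be the numbers of letters she has seen in round $t$ under the delay functions $f$ and $g$. We write $f\preceq g$ if
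$$F(\varphi(t))\le \varphi(G(t)+c)\qquad\text{for all } t,$$
for some constant $c$ and some monotone $\varphi\colon\mathbb N\to\mathbb N$ that stretches and shrinks large distances by at most a constant factor. Our main result is the following.

> The spectra of weakly aggregable conditions are exactly the $\preceq$-upward-closed sets of delay functions.

One direction transfers winning strategies along $\preceq$. The other direction is a matching lower bound: no further transfer is possible, even for one-state automata and one fixed monitor. The conditions in the lower bound are $F_\sigma$ if the upward-closed set is countably generated. In general, we use the axiom of choice, and we show that non-Borel conditions cannot be avoided.

The characterization singles out linear lookahead. If Player $O$ wins a weakly aggregable game with lookahead $\sqrt t$, then she wins with lookahead $\sqrt t/1000$ plus a constant. The same is true with $t^2$ in place of $\sqrt t$. Yet there is such a game that she wins with lookahead $t$ and loses with lookahead $0.999\,t$ plus any constant.

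After the definitions in Section 2, we introduce the preorder and prove the transfer theorem in Section 3. Section 4 contains the lower bound. In Section 5, we draw consequences and give two further examples. The first shows that the necessary lookahead can grow arbitrarily fast, even if Player $O$ has a two-state winning strategy for some delay function. The second shows that the necessary initial lookahead is unbounded for a fixed four-state transition structure and a fixed three-element monitor. Section 6 concludes.

**Related Work.** Delay games are due to Hosch and Landweber [3]. Replacing input blocks by equivalent ones goes back to Holtmann, Kaiser, and Thomas [2], and we use the equivalence relation of [7, 12]. What we add is to steer the lengths of the replacements along a prescribed change of time. For unrestricted conditions, winning is monotone in the pointwise order on lookahead [6]. Deterministic context-free conditions can require non-elementary lookahead [1], but they are in general not weakly aggregable. The closest result to ours is the one on max-regular conditions [10], which yields three spectra. Our guessing games are variations of the game used there to separate bounded from unbounded lookahead. Finally, Khoussainov and Takisaka [5] used quasi-isometries to compare infinite words.

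## 2 Preliminaries

The set $\mathbb N$ contains $0$, and positions of words are counted from $0$. We write $\binom{\alpha}{\beta}$ for the letterwise pairing of two words of the same length. Automata, aggregations, and games are as in [12].

**$\omega$-automata.** An automaton $\mathfrak A=(Q,\Sigma,q_I,\delta,\mathrm{Acc})$ has a finite state set $Q$, a finite alphabet $\Sigma$, an initial state $q_I$, and a transition function $\delta\colon Q\times\Sigma\to Q$, which we also view as a set of transitions. Runs are sequences of consecutive transitions, and $\mathrm{Acc}\subseteq\delta^\omega$ is an arbitrary set of accepting runs. The language $L(\mathfrak A)$ consists of the words whose run from $q_I$ is accepting. If $\mathfrak A$ has one state, we identify runs with words.

**Aggregations.** A *monitor* consists of a finite set $M$, an initial value $\bot\notin M$, and an update function $(M\cup\{\bot\})\times\delta\to M$. By iterated updates, it computes a function $s\colon\delta^+\to M$. Two runs $\pi_0\pi_1\cdots$ and $\pi_0'\pi_1'\cdots$, decomposed into non-empty pieces, are *$s$-similar with bound $N$* if $s(\pi_i)=s(\pi_i')$ and $|\pi_i|,|\pi_i'|\le N$ for all $i$. The function $s$ is a *weak aggregation* for $\mathfrak A$ if every run that is $s$-similar to an accepting run, with some bound, is accepting.

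A language is *weakly aggregable* if it is recognized by an automaton that has a monitor computing a weak aggregation. For a fixed transition structure and a fixed $s$, the acceptance conditions for which $s$ is a weak aggregation are closed under arbitrary unions and intersections.

**Delay Games.** A *delay function* is a map $f\colon\mathbb N\to\mathbb N\setminus\{0\}$. Let $L\subseteq(\Sigma_I\times\Sigma_O)^\omega$. In round $t=0,1,2,\ldots$ of the game $\Gamma_f(L)$, Player $I$ appends $f(t)$ letters to the input $\alpha\in\Sigma_I^\omega$, and then Player $O$ picks the output letter $\beta(t)\in\Sigma_O$. She wins if $\binom\alpha\beta\in L$. A player *wins the game* if he or she has a winning strategy. A *delay-oblivious finite-state strategy* is a finite transducer that reads the input letter by letter, and whose state after the letters of round $t$ determines $\beta(t)$.

The *horizon* and the *lookahead* of $f$ are
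$$F(t)=f(0)+\dots+f(t)\qquad\text{and}\qquad \ell_f(t)=F(t)-t .$$
The horizon of $g$ is denoted by $G$. Thus, a strategy for Player $O$ amounts to a map $\alpha\mapsto\beta$ in which $\beta(t)$ depends only on $\alpha(0)\cdots\alpha(F(t)-1)$. The lookaheads of delay functions are exactly the non-decreasing maps $\mathbb N\to\mathbb N\setminus\{0\}$.

**Spectra.** Let $f^{+c}$ be obtained from $f$ by adding $c\in\mathbb N$ to $f(0)$, so its horizon is $F+c$. The *spectrum* of $L$ is
$$\mathrm{Spec}(L)=\{f\mid \text{Player } O\text{ wins }\Gamma_{f^{+c}}(L)\text{ for some }c\in\mathbb N\}.$$
We allow the constant $c$ because even an $\omega$-regular condition can demand any given lookahead in round $0$.

## 3 When is One Delay Function as Good as Another?

A weak aggregation lets Player $O$ simulate a play that runs faster or slower than the real one. She may vary the speed, as long as it stays between two positive constants. We first formalize such changes of time and then use them to transfer strategies.

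### 3.1 Distortions

Let $K\ge1$ be an integer. A *$K$-distortion* is a non-decreasing map $\varphi\colon\mathbb N\to\mathbb N$ with $\varphi(0)=0$ such that $\varphi(t+1)\le\varphi(t)+K$ and $\varphi(t+K)\ge\varphi(t)+1$ for all $t$. Consequently,
$$\lfloor n/K\rfloor\le\varphi(t+n)-\varphi(t)\le Kn\qquad\text{for all }t,n\in\mathbb N.$$
A $K$-distortion is also a $K'$-distortion for every $K'\ge K$. A *distortion* is a $K$-distortion for some $K$. Distortions are closed under composition.

We define $f\preceq g$ to hold if there are a distortion $\varphi$ and a $c\in\mathbb N$ with
$$F(\varphi(t))\le\varphi(G(t)+c)\qquad\text{for all }t. \tag{1}$$
A set $U$ of delay functions is *upward closed* if $f\in U$ and $f\preceq g$ imply $g\in U$.

**Lemma 1.**

1. *If $\ell_f\le\ell_g+c$ for some constant $c$, then $f\preceq g$. In particular, $f\preceq f^{+c}\preceq f$.*
2. *The relation $\preceq$ is a preorder.*
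3. *If $f\preceq g$, then there is a $K\ge 1$ with $\ell_f(t)\le K\ell_g(Kt)$ for all $t$.*

*Proof.* 1.) Take the identity for $\varphi$.

2.) Reflexivity follows from the first item. Assume (1), and assume $G(\chi(t))\le\chi(H(t)+c')$ for all $t$, where $H$ is a horizon and $\chi$ is a $K$-distortion. Then
$$F(\varphi(\chi(t)))\le\varphi(G(\chi(t))+c)\le\varphi(\chi(H(t)+c')+c)\le\varphi(\chi(H(t)+c'+Kc)).$$

3.) Let (1) hold for a $K_0$-distortion $\varphi$. Since $t\le\varphi(K_0t)$, we have
$$\ell_f(t)\le\ell_f(\varphi(K_0t))\le\varphi(G(K_0t)+c)-\varphi(K_0t)\le K_0(\ell_g(K_0t)+c).$$
So $K=K_0(c+1)$ suffices. ∎

For reals $a,\theta>0$, let $f_{a,\theta}$ be the delay function with lookahead $1+\lfloor at^\theta\rfloor$. These functions show that the converse of the third item fails.

**Lemma 2.** *We have $f_{a,\theta}\preceq f_{b,\eta}$ if, and only if, one of the following holds: (i) $\theta<\eta$, (ii) $\theta=\eta\neq1$, or (iii) $\theta=\eta=1$ and $a\le b$.*

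*Proof.* Write $f=f_{a,\theta}$ and $g=f_{b,\eta}$. In cases (i) and (iii), Lemma 1.1 applies. In case (ii), there is a real $\lambda>0$ with $a\lambda^\theta\le b\lambda$. The distortion $\varphi(t)=\lfloor\lambda t\rfloor$ satisfies
$$F(\varphi(t))\le\lambda t+a\lambda^\theta t^\theta+1\le\lambda G(t)+1\le\varphi(G(t)+\lceil2/\lambda\rceil).$$

Conversely, let (1) hold for a $K$-distortion $\varphi$. Lemma 1.3 yields $\theta\le\eta$. Suppose $\theta=\eta=1$ and put $H=G+c$. By induction, the $n$-fold iterates satisfy $F^n(0)\le\varphi(H^n(0))$, and hence $F^n(0)\le K\cdot H^n(0)$. From $F(0)=1$ and $F(t)\ge(1+a)t$ we obtain $F^n(0)\ge(1+a)^{n-1}$ for $n\ge1$. From $H(t)\le(1+b)t+c+1$ we obtain $H^n(0)\in\mathcal O((1+b)^n)$. Thus $a\le b$. ∎

### 3.2 Transferring Strategies

Player $O$ cuts the real input into blocks and replaces each block by an equivalent one. She chooses the lengths so that real time $t$ corresponds to simulated time $\varphi(t)$, up to a bounded error. Then (1) guarantees that the simulated answers arrive in time.

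**Theorem 1.** *Let $L$ be weakly aggregable and $f\preceq g$. If Player $O$ wins $\Gamma_f(L)$, then she wins $\Gamma_{g^{+c'}}(L)$ for some $c'$. In particular, $\mathrm{Spec}(L)$ is upward closed.*

*Proof.* Let $L=L(\mathfrak A)$ with a weak aggregation $s$ computed by a monitor. For $x\in\Sigma_I^+$, let $r_x$ be the set of triples $(q,m,q')$ such that, for some $y\in\Sigma_O^{|x|}$, the run $\pi$ on $\binom xy$ from $q$ ends in $q'$ and has $s(\pi)=m$. Write $x\equiv x'$ if $r_x=r_{x'}$.

For every letter $a$, the set $r_{xa}$ is determined by $r_x$ and $a$. Hence, the finitely many $\equiv$-classes are regular. The set of lengths of an infinite regular language is infinite and ultimately periodic, so it meets every sufficiently long interval. Thus, every sufficiently large $D\ge 1$ has the following property:

(∗) If $|x|\ge D$ and $n\ge D$, then there is an $x'\equiv x$ with $n-D<|x'|\le n$.

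Fix such a $D$. Let (1) hold for a $K$-distortion $\varphi$ and a constant $c$, and put $B=KD$. Then $\varphi(t+B)\ge\varphi(t)+D$ for all $t$. We define a map $\alpha\mapsto\beta$, resolving all choices by a fixed rule.

*The simulated input.* Write $\alpha=x_0x_1x_2\cdots$ with $|x_0|=2B$ and $|x_i|=B$ for $i\ge1$. We pick words $x_i'\equiv x_i$ such that $v_i=|x_0'\cdots x_{i-1}'|$ satisfies
$$\varphi(iB)-D<v_i\le\varphi(iB). \tag{2}$$
This holds for $v_0=0$. Given (2) for $i$, apply (∗) to $x_i$ and $n=\varphi((i+1)B)-v_i\ge D$. The resulting $x_i'$ establishes (2) for $i+1$, has length at most $KB+D$, and depends only on $x_0\cdots x_i$.

*The output.* Let $\beta'$ be the answer to $\alpha'=x_0'x_1'\cdots$ of a fixed winning strategy for $\Gamma_f(L)$. Decompose the accepting run on $\binom{\alpha'}{\beta'}$ as $\pi_0'\pi_1'\cdots$ with $|\pi_i'|=|x_i'|$. Since $x_i\equiv x_i'$, we can pick $y_i$ and a run $\pi_i$ on $\binom{x_i}{y_i}$ with the same first state, last state, and $s$-value as $\pi_i'$. Put $\beta=y_0y_1\cdots$. The run on $\binom\alpha\beta$ is $\pi_0\pi_1\cdots$, which is $s$-similar to an accepting run. So $\binom\alpha\beta\in L$.

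*The lookahead.* Let $t$ be a position in $x_i$. Then $(i+1)B\le\max\{t,B\}$. Put $n=G(t)+G(B)+c$. The run $\pi_0'\cdots\pi_i'$ is determined by the first $F(v_{i+1}-1)$ letters of $\alpha'$, and by (1) and (2),
$$v_{i+1}\le F(v_{i+1}-1)\le F(\varphi((i+1)B))\le\varphi(G((i+1)B)+c)\le\varphi(n).$$
For $j=\lceil n/B\rceil+1$, we have
$$v_j>\varphi(jB)-D\ge\varphi((j-1)B)\ge\varphi(n).$$
Hence $j>i$, and $y_i$ is determined by $x_0\cdots x_{j-1}$. This word has length $(j+1)B\le n+3B$. So $\beta(t)$ depends only on the first $G(t)+c'$ letters of $\alpha$, where $c'=G(B)+c+3B$.

The statement about the spectrum follows with Lemma 1.1 and 1.2. ∎

## 4 Constructing Games with a Given Spectrum

We now show that Theorem 1 is the only constraint on spectra. For each $f$, we construct a condition $L_f$ which states that the errors of Player $O$ can be explained by the horizon $F$, up to a distortion. The distortion may depend on the play. So Player $I$ has to refute all distortions in a single play, although he can only test boundedly many of her moves at a time. The main step is to show that two simultaneous tests suffice.

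### 4.1 Guessing Games

A *track* has the input alphabet $\{0,1,\square\}$ and the output alphabet $\{0,1\}$. The input letters $0$ and $1$ are *bits*, and $\square$ is a *blank*. We read $\beta(t)$ as a guess of the next bit. A *miss* is a pair $(t,u)$ such that $u$ is the first position $\ge t$ at which $\alpha$ has a bit, and $\beta(t)\ne\alpha(u)$.

The *honest strategy* of Player $O$ for a delay function $g$ outputs the first bit in $\alpha(t)\cdots\alpha(G(t)-1)$, and $0$ if there is none. A set $S\subseteq\mathbb N$ is *$g$-sparse* if $G(t)<t'$ for all $t<t'$ in $S$.

**Lemma 3.** *Consider one track, played with the delay function $g$.*

1. *If Player $O$ plays honestly, then every miss $(t,u)$ satisfies $u\ge G(t)$.*
2. *For every $g$-sparse $S$, Player $I$ has a strategy that places bits exactly at the positions $G(t)$ with $t\in S$, and that makes $(t,G(t))$ a miss for every $t\in S$.*

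*Proof.* The first item is immediate. For the second, position $G(t)$ is filled in round $t+1$, when $\beta(t)$ is known. Player $I$ puts $1-\beta(t)$ there if $t\in S$, and he plays blanks everywhere else. By sparseness, the positions $t,\ldots,G(t)-1$ are blank for every $t\in S$. ∎

Now take two tracks, that is, $\Sigma_I=\{0,1,\square\}^2$ and $\Sigma_O=\{0,1\}^2$. For a delay function $f$, let $L_f$ be the set of words for which there are a distortion $\varphi$ and a $c\in\mathbb N$ with
$$F(\varphi(t))\le\varphi(u+c)\qquad\text{for every miss }(t,u)\text{ on either track.} \tag{3}$$

**Lemma 4.** *There is a single monitor with $576$ elements that computes a weak aggregation for the one-state automaton of every $L_f$. Furthermore, every $L_f$ is an $F_\sigma$ set.*

*Proof.* For each track of a finite word, the monitor stores a triple $(a,P,e)$:

- $a$ is the first input bit, or $\square$ if there is none.
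- $P\subseteq\{0,1\}$ is the set of guesses strictly after the last input bit, or of all guesses if there is no bit.
- $e$ records whether the track contains a miss.

The value $\bot$ is treated like $(\square,\emptyset,\text{false})$. A letter $\binom\square y$ adds $y$ to $P$. A letter $\binom xy$ with a bit $x$ sets $e$ if $1-x\in P\cup\{y\}$, sets $a=x$ if $a=\square$, and empties $P$. This gives $24^2=576$ values. Let $s$ be the computed function.

Decompose an infinite word into pieces, and let $(a_i,P_i,e_i)$ be the value of piece $i$ on some track. This track has a miss from piece $i$ to piece $j$ if, and only if,

- $i=j$ and $e_i$ holds, or
- $i<j$, $a_{i+1}=\dots=a_{j-1}=\square$, $a_j\ne\square$, and $1-a_j\in P_i$.

So the existence of such a miss depends only on the sequence of $s$-values.

Let $w=w_0w_1\cdots$ satisfy (3) with $\varphi$ and $c$, and let $w'=w_0'w_1'\cdots$ be $s$-similar to it with bound $N$. Map every position of $w_i'$ to the first position of $w_i$. This map $\chi$ is an $N$-distortion. For each miss $(t',u')$ of $w'$, there is a miss $(t,u)$ of $w$ between the corresponding pieces. It satisfies $\chi(t')\le t$ and $u\le\chi(u')+N$. Therefore,
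$$F(\varphi(\chi(t')))\le\varphi(u+c)\le\varphi(\chi(u')+N+c)\le\varphi(\chi(u'+N(N+c))).$$
Thus $\varphi\circ\chi$ witnesses $w'\in L_f$.

Finally, for fixed $K$, the $K$-distortions form a compact subset of $\mathbb N^{\mathbb N}$. The pairs of a word and a $K$-distortion that satisfy (3) with $c=K$ form a closed, hence compact, set. Its projection to the words is closed, and $L_f$ is the union of these projections over all $K$. ∎

### 4.2 Two Tracks Suffice

Given $f$ and $g$, we say that $\varphi$ *$K$-solves* a set $S\subseteq\mathbb N$ if $\varphi$ is a $K$-distortion and
$$F(\varphi(t))\le\varphi(G(t)+K)\qquad\text{for all }t\in S.$$
The relation $f\preceq g$ asks for a solution of all of $\mathbb N$, while Player $I$ can only test unions of two sparse sets. The next lemma closes this gap. The idea is to allow twice the slope. Then a constraint at $p$ has no effect on the first half of the interval from $p$ to $G(p)+K$, so only constraints with little overlap interact.

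**Lemma 5.** *Let $K\ge1$ and $T\in\mathbb N$. Assume that every finite subset of $\{T,T+1,\ldots\}$ that is a union of two $g$-sparse sets is $K$-solvable. Then $f\preceq g$.*

*Proof.* Put $H(t)=G(t)+K$ and $\ell(t)=H(t)-t$. The function $\ell$ is positive and non-decreasing. A *chain* is a finite, possibly empty, sequence $p_1\cdots p_m$ of numbers $\ge T$ with
$$p_{j+1}>p_j+\ell(p_j)/2\qquad\text{for }1\le j<m.$$
In a chain, $p_{j+2}>p_j+\ell(p_j)\ge G(p_j)$. So the elements with odd indices and those with even indices form two $g$-sparse sets. Hence, every chain is $K$-solvable.

Define $\kappa\colon\mathbb Z\to\mathbb Z$ by $\kappa(n)=\lfloor n/K\rfloor$ for $n\ge0$ and $\kappa(n)=2Kn$ for $n<0$. Every $K$-distortion $\varphi$ satisfies
$$\varphi(t)\ge\varphi(u)+\kappa(t-u)\qquad\text{for all }t,u\in\mathbb N. \tag{4}$$
To each chain $C$, we assign a function $\psi_C\colon\mathbb N\to\mathbb N$ by
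$$\psi_\varepsilon(t)=\kappa(t),\qquad \psi_{Cp}(t)=\max\{\psi_C(t),\;F(\psi_C(p))+\kappa(t-H(p))\}.$$
The function $\kappa$ is non-decreasing, grows by at most $2K$ in one step, and grows by at least $1$ in $K$ steps. These three properties are preserved by translations and by pointwise maxima. So every $\psi_C$ has them.

*Claim 1. If $\varphi$ $K$-solves the chain $C$, then $\psi_C\le\varphi$.*

For the empty chain, this is (4) with $u=0$. If $\varphi$ solves $Cp$, then it solves $C$, so $\psi_C\le\varphi$ by induction. Hence $\varphi(H(p))\ge F(\varphi(p))\ge F(\psi_C(p))$. Now (4) with $u=H(p)$ yields $\psi_{Cp}\le\varphi$.

*Claim 2. If $Cp$ is a chain and $t\le p+\ell(p)/2$, then $\psi_{Cp}(t)=\psi_C(t)$.*

Let $\varphi$ $K$-solve $Cp$. By Claim 1 and the monotonicity of $\ell_f$,
$$\ell_f(\psi_C(p))\le\ell_f(\varphi(p))\le\varphi(H(p))-\varphi(p)\le K\ell(p).$$
As $t<H(p)$, we have $\kappa(t-H(p))=2K(t-p-\ell(p))$. Therefore,
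$$F(\psi_C(p))+\kappa(t-H(p))\le\psi_C(p)+2K(t-p)-K\ell(p).$$
If $t\ge p$, the right-hand side is at most $\psi_C(p)\le\psi_C(t)$. If $t<p$, it is at most $\psi_C(p)-2K(p-t)\le\psi_C(t)$. This proves Claim 2.

By Claim 1, $\psi_C(t)\le Kt$ for every chain $C$. So $\Phi(t)=\max_C\psi_C(t)$ exists, and $\Phi(0)=0$. The function $\Phi$ inherits the three properties of $\kappa$, so it is a $2K$-distortion.

Let $t\ge T$, and let $C$ be a shortest chain with $\psi_C(t)=\Phi(t)$. If $C$ is non-empty and ends in $p$, then Claim 2 and minimality give $t>p+\ell(p)/2$. So $Ct$ is a chain, whether or not $C$ is empty. We conclude
$$\Phi(G(t)+K)\ge\psi_{Ct}(H(t))\ge F(\psi_C(t))=F(\Phi(t)).$$
As $\Phi$ is non-decreasing and unbounded, a sufficiently large $c\ge K$ also covers the finitely many $t<T$. Thus $\Phi$ and $c$ satisfy (1). ∎

For a set $V$ of delay functions, let $L_V=\bigcup_{f\in V}L_f$.

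**Theorem 2.** *Let $V$ be a countable set of delay functions. Then $L_V$ is a weakly aggregable $F_\sigma$ set, and for every delay function $g$:*

1. *If $f\preceq g$ for some $f\in V$, then Player $O$ wins $\Gamma_g(L_V)$ by playing honestly on both tracks.*
2. *Otherwise, Player $I$ wins $\Gamma_g(L_V)$.*

*Proof.* The first statement follows from Lemma 4 by taking unions.

1.) Let $\varphi$ and $c$ satisfy (1). By Lemma 3.1, every miss $(t,u)$ has $u\ge G(t)$. So (3) holds.

2.) We may assume $V\ne\emptyset$. Enumerate the pairs of a function in $V$ and a positive integer as $(f_n,K_n)_{n\in\mathbb N}$. Since $f_n\not\preceq g$, Lemma 5 provides, above any threshold, a finite union $S_n^1\cup S_n^2$ of two $g$-sparse sets that is not $K_n$-solvable for $f_n$ and $g$. Choose these sets successively, each above $G(t)$ for all previously chosen $t$. Then $S^1=\bigcup_nS_n^1$ and $S^2=\bigcup_nS_n^2$ are $g$-sparse.

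Player $I$ applies Lemma 3.2 to $S^1$ on the first track and to $S^2$ on the second. Suppose that an outcome is in $L_f$ for some $f\in V$, witnessed by $\varphi$ and $c$. Pick $K\ge c$ such that $\varphi$ is a $K$-distortion. Every $(t,G(t))$ with $t\in S^1\cup S^2$ is a miss, so $\varphi$ $K$-solves $S^1\cup S^2$ for $f$ and $g$. This contradicts the choice made for the pair $(f,K)$. ∎

With $V=\{f\}$, we obtain the converse of Theorem 1. If $f\not\preceq g$, then Player $O$ wins $\Gamma_f(L_f)$, while Player $I$ wins $\Gamma_{g^{+c}}(L_f)$ for every $c$.

### 4.3 Arbitrary Upward-closed Sets

For an uncountable set $U$, Player $I$ cannot treat the functions in $U$ one after the other. Instead, we require Player $O$ to name a function $f\in U$ in the limit of the play. We choose the names so that a winning strategy can use only countably many of them.

We need two classical facts (see [4]). First, by the axiom of choice, there is a set $X\subseteq[0,1]$ of cardinality $2^{\aleph_0}$ without a non-empty perfect subset, for instance a Bernstein set. Second, the image of a Borel map from $\Sigma_I^\omega$ to $[0,1]$ is analytic, and therefore either is countable or has a non-empty perfect subset.

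**Theorem 3.** *The following are equivalent for a set $U$ of delay functions:*

1. *$U$ is the spectrum of a weakly aggregable condition.*
2. *$U$ is upward closed.*
3. *There is a weakly aggregable $L$ such that, for all $g$ and $c$, Player $O$ wins $\Gamma_{g^{+c}}(L)$ if, and only if, $g\in U$.*

*In the third item, one can use a one-state automaton, with alphabets and a monitor that do not depend on $U$.*

*Proof.* The third item implies the first, and the first implies the second by Theorem 1. So let $U$ be upward closed.

We give Player $O$ a third output component, on which she produces a word $\zeta\in\{0,1\}^\omega$. Let $n_\zeta(t)$ be the number of ones among its first $t$ letters, and define
$$\mathrm{rate}(\zeta)=\limsup_{t\to\infty}\frac{\log(1+n_\zeta(t))}{\log t}\in[0,1].$$
This is a Borel function. It attains every $r\in[0,1]$, namely on the word with $n_\zeta(t)=\lfloor t^r\rfloor$ for $t\ge1$. Fix an injection $\mathrm{name}$ from the delay functions into $X$. Let $L$ consist of the two-track words $w$, extended by a component $\zeta$, such that
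$$w\in L_f\quad\text{and}\quad\mathrm{rate}(\zeta)=\mathrm{name}(f)\qquad\text{for some }f\in U.$$

Extend the monitor of Lemma 4 by a flag recording whether a piece has a one in the new component. If two words with components $\zeta$ and $\zeta'$ are similar with bound $N$, then $n_{\zeta'}(t)\le N\cdot n_\zeta(Nt)$ for all $t$, and vice versa. So their rates agree. Together with Lemma 4, this shows that the extended monitor computes a weak aggregation for $L$.

By Lemma 1.1, $g\in U$ is equivalent to $g^{+c}\in U$. So it suffices to consider $c=0$. If $g\in U$, then Player $O$ wins $\Gamma_g(L)$ by playing honestly and producing a fixed word of rate $\mathrm{name}(g)$.

Conversely, fix a winning strategy for her in $\Gamma_g(L)$, and let $\zeta_\alpha$ be the new component it produces on the input $\alpha$. The map $\alpha\mapsto\zeta_\alpha$ is continuous, so $\alpha\mapsto\mathrm{rate}(\zeta_\alpha)$ is Borel. Its image is contained in $\mathrm{name}(U)\subseteq X$ and is therefore countable. Write the image as $\mathrm{name}(V)$ with $V\subseteq U$ countable. After dropping the new component, the strategy wins $\Gamma_g(L_V)$. By Theorem 2, $f\preceq g$ for some $f\in V$. Thus $g\in U$. ∎

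## 5 Discussion

We now compare these results with what the framework of [12] guarantees. For a strong aggregation, constant lookahead $2^{|Q|^2(|M|+1)+1}$ suffices whenever some lookahead does [12, Corollary 1]. For a weak aggregation, it suffices whenever some constant lookahead does [12, Corollary 2].

### 5.1 Growth Rates

**Corollary 1.** *Let $a,\theta>0$.*

1. *If $\theta\ne1$ and the spectrum of a weakly aggregable condition contains $f_{a,\theta}$, then it contains $f_{b,\theta}$ for every $b>0$.*
2. *There is a weakly aggregable $F_\sigma$ condition whose spectrum contains $f_{b,1}$ if, and only if, $b\ge a$.*
3. *There is a weakly aggregable $F_\sigma$ condition whose spectrum contains $f_{b,\eta}$ if, and only if, $\eta\ge\theta$.*

*Proof.* For the first item, combine Lemma 2 with Theorem 1. For the others, combine it with Theorem 2 for $V=\{f_{a,1}\}$ and $V=\{f_{1/n,\theta}\mid n\ge1\}$, respectively. ∎

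Outside the polynomial scale, the preorder is far from linear, even for very slowly growing lookahead.

**Corollary 2.** *If $\ell_g$ is unbounded, then there are $2^{\aleph_0}$ pairwise $\preceq$-incomparable delay functions with lookahead at most $\ell_g$. Furthermore, some spectrum of a weakly aggregable condition is not the spectrum of any Borel condition.*

*Proof.* Choose $0=T_0<T_1<\cdots$ with $T_{n+1}>nT_n$ and $\ell_g(T_n)\ge(2n+1)!$. For $A\subseteq\mathbb N$, define a lookahead $\ell_A\le\ell_g$ whose value on $[T_n,T_{n+1})$ is $(2n+1)!$ if $n\in A$, and $(2n)!$ otherwise. If $n\in A\setminus A'$ and $n\ge K\ge1$, then
$$\ell_A(T_n)=(2n+1)!>K\cdot(2n)!=K\ell_{A'}(KT_n).$$
By Lemma 1.3, a family of $2^{\aleph_0}$ infinite sets with pairwise finite intersections yields the antichain.

Distinct subsets of an antichain have distinct upward closures. So Theorem 3 yields $2^{2^{\aleph_0}}$ spectra, whereas there are only $2^{\aleph_0}$ Borel conditions up to renaming letters. ∎

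The class $F_\sigma$ in Theorem 2 cannot be lowered to $F_\sigma\cap G_\delta$ either. A weakly aggregable language has finitely many left quotients, since the quotient by a word is determined by the state and the monitor value it leads to. By a theorem of Staiger [8], a language in $F_\sigma\cap G_\delta$ with finitely many left quotients is $\omega$-regular. Its spectrum is then empty or contains all delay functions [2].

### 5.2 Finite-state Strategies

One might hope that the lookahead can at least be bounded if Player $O$ has a finite-state winning strategy for some delay function. This fails even for delay-oblivious strategies, which cannot store a growing lookahead.

**Theorem 4.** *For every delay function $g$, there are a delay function $f$ and a weakly aggregable $L$ such that Player $O$ wins $\Gamma_f(L)$ with a two-state delay-oblivious strategy, while Player $I$ wins $\Gamma_{g^{+c}}(L)$ for every $c$.*

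*Proof.* Let $f$ have the horizon $F(t)=(t+1)\,G((t+1)^2)$, and let $\Sigma_I=\Sigma_O=\{0,1\}$. Call a position $u$ *$K$-admissible for $t$* if
$$F(\lfloor t/K\rfloor)\le K(u+1)\qquad\text{and}\qquad u+1\le K\cdot F(K(t+1)).$$
Let $L$ contain $\binom\alpha\beta$ if there is a $K\ge1$ such that every $t$ has a $K$-admissible $u$ with $\alpha(u)=\beta(t)$. The two-state transducer that repeats the last input letter it has read produces $\beta(t)=\alpha(F(t)-1)$. So it wins $\Gamma_f(L)$, with $K=1$.

Take the one-state automaton for $L$ and the monitor recording the set of letters in a piece. If two words are similar with bound $N$, then positions $p$ and $p'$ in corresponding pieces satisfy
$$p+1\le N(p'+1),\qquad p'+1\le N(p+1),\qquad \lfloor p'/N\rfloor\le p.$$
Let $\binom\alpha\beta\in L$ with constant $K$, and let $t'$ be a position of a word $\binom{\alpha'}{\beta'}$ that is similar to it with bound $N$. Pick $t$ in the piece corresponding to that of $t'$ with $\beta(t)=\beta'(t')$. Pick a $K$-admissible $u$ for $t$ with $\alpha(u)=\beta(t)$, and then $u'$ in the piece corresponding to that of $u$ with $\alpha'(u')=\alpha(u)$. By the displayed inequalities, $u'$ is $NK$-admissible for $t'$. So $L$ is weakly aggregable.

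Finally, fix $c$. For each $K$, all sufficiently large $t$ satisfy
$$F(\lfloor t/K\rfloor)\ge(\lfloor t/K\rfloor+1)\,G(t)>K(G(t)+c).$$
For such a $t$, the finitely many $K$-admissible positions are all at least $G(t)+c$. Choose such a $t_K$ for every $K$, so that these sets of positions are pairwise disjoint. In $\Gamma_{g^{+c}}(L)$, Player $I$ knows $\beta(t_K)$ when he fills the positions that are $K$-admissible for $t_K$. He wins by filling them with $1-\beta(t_K)$. ∎

### 5.3 The Initial Lookahead

It remains to examine the constant $c$ in the definition of the spectrum. For constant lookahead, it is bounded in terms of $|Q|$ and $|M|$, as recalled above. We show that no such bound exists in general.

We use one track and the following transition structure $\mathfrak G$. Its four states are the sets $P\subseteq\{0,1\}$, and $\emptyset$ is initial. The letter $\binom\square y$ leads from $P$ to $P\cup\{y\}$. A letter $\binom xy$ with a bit $x$ leads to $\emptyset$, and this transition is *marked* if $1-x\in P\cup\{y\}$. So the run from $\emptyset$ has a mark at position $u$ if, and only if, some miss ends at $u$.

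If a run $\rho$ has its marks at $u_0<u_1<\cdots$, put $u_{-1}=-1$ and $\Delta_j(\rho)=u_j-u_{j-1}$. For a delay function $f$, define
$$z_0^f=0,\qquad z^f_{j+1}=F(z^f_j)+1,\qquad \Delta^f_j=z^f_{j+1}-z^f_j=\ell_f(z^f_j)+1 .$$
The sequence $(\Delta_j^f)_j$ is non-decreasing. Lemma 3 has two consequences for plays with the delay function $f$:

- **(O)** Honest play ensures $\Delta_j(\rho)\ge\Delta^f_j$ whenever $u_j$ exists. Indeed, a miss ending at $u_j$ starts after $u_{j-1}$, so $u_j\ge F(u_{j-1}+1)$. By induction, $u_{j-1}+1\ge z_j^f$, and hence $\Delta_j(\rho)\ge\ell_f(u_{j-1}+1)+1\ge\Delta_j^f$.
- **(I)** Player $I$ can force infinitely many marks with $\Delta_j(\rho)=\Delta^f_j$ for all $j$, using the $f$-sparse set $\{z^f_j\mid j\in\mathbb N\}$.

The idea of the next proof is to keep the lookahead constant for a very long time before each large increase. During such a phase, one missing letter of lookahead causes many additional errors.

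**Theorem 5.** *There are a delay function $g$ and a three-element monitor for $\mathfrak G$ with the following property. For every $c$, there is an acceptance condition on $\mathfrak G$ for which the monitor computes a weak aggregation, and whose language $L$ satisfies:*

1. *Player $O$ wins $\Gamma_{g^{+(c+1)}}(L)$.*
2. *Player $I$ wins $\Gamma_{g^{+c}}(L)$.*

*Proof.* Let $T_1=0$ and $T_{n+1}=((n+1)!)^2(T_n+n)$. Define $g$ by $\ell_g(t)=n!$ for $T_n\le t<T_{n+1}$. The monitor records whether a piece has zero, one, or at least two marks. Fix $c$, and put $f=g^{+(c+1)}$ and $h=g^{+c}$. A run $\rho$ is accepting if it has finitely many marks, or if there is a $K\ge1$ with
$$\Delta^f_j\le K\cdot\Delta_{j+K}(\rho)\qquad\text{for all }j. \tag{5}$$

*The aggregation.* Let $\rho$ be accepting, and let $\rho'$ be similar to it with bound $N$. If $\rho$ has finitely many marks, then so does $\rho'$. Otherwise, (5) implies $\Delta_j(\rho)\to\infty$. So almost every piece of $\rho$ has at most one mark, and the corresponding piece of $\rho'$ has equally many. Hence, there is an integer $k$ such that, for all large $j$, mark $j$ of $\rho$ and mark $j+k$ of $\rho'$ lie in corresponding pieces.

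For large $j$, the marks $j-1$ and $j$ of $\rho$ lie in pieces $i<i'$, and
$$\Delta_j(\rho)\le N(i'-i+1)\le2N(i'-i)\le2N\cdot\Delta_{j+k}(\rho').$$
So there is a $j_0\ge 0$ with $\Delta^f_j\le2NK\cdot\Delta_{j+K+k}(\rho')$ for all $j\ge j_0$. For $K'=\max\{2NK,\,j_0+K+k\}$ and every $j$, we obtain
$$\Delta^f_j\le\Delta^f_{j+K'-K-k}\le K'\cdot\Delta_{j+K'}(\rho').$$
Thus $\rho'$ is accepting.

*The games.* By (O), honest play wins $\Gamma_f(L)$, with $K=1$. By (I), Player $I$ wins $\Gamma_h(L)$ if for every $K\ge1$ there is a $j$ with $\Delta^f_j>K\Delta^h_{j+K}$.

Given $K$, choose $n\ge K+2$ so large that $m=n!+c+1$ satisfies $(n+1)!>Km$. The sequence $z^f$ makes steps of size $m+1$ from points in $[T_n,T_{n+1})$. The sequence $z^h$ makes steps of size at most $m$ from points below $T_{n+1}$. Let $j$ be minimal with $z^f_j\ge T_{n+1}$. Then
$$\Delta_j^f>(n+1)!>Km\qquad\text{and}\qquad j\le T_n+\frac{T_{n+1}}{m+1}+1.$$
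Since $(n+1)!\ge m+1$, we also have
$$\frac{T_{n+1}}m-\frac{T_{n+1}}{m+1}=\frac{T_{n+1}}{m(m+1)}\ge T_n+n>T_n+K+1.$$
Hence $(j+K)m<T_{n+1}$. By induction, $z^h_i\le im<T_{n+1}$ for all $i\le j+K$. So $\Delta^h_{j+K}\le m$, and $\Delta^f_j>K\Delta^h_{j+K}$ as required. ∎

Figure 1 summarizes the comparison.

| Condition | Possible spectra | Additional initial lookahead |
|---|---|---|
| strong aggregation [12] | no or all delay functions | bounded in the sizes of automaton and monitor |
| max-regular [10, 11] | no delay functions, all, or those with unbounded lookahead | bounded in the size of the automaton |
| weak aggregation | exactly the upward-closed sets (Theorem 3) | not bounded in the sizes of automaton and monitor (Theorem 5) |

*Figure 1: Lookahead for three classes of winning conditions. Aggregations are computed by monitors.*

## 6 Conclusion

We have determined what a weak aggregation computed by a monitor implies about lookahead, up to a finite increase of the initial lookahead. Winning strategies transfer along the preorder $\preceq$, and every set of delay functions that respects this preorder is a spectrum. Beyond constant lookahead, the sizes of the automaton and the monitor bound neither the growth rate that Player $O$ needs nor her initial lookahead.

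Our lower bounds use the freedom in the choice of acceptance conditions that the framework allows, and they do not place the conditions in a standard class of finitely presented automata. Thus, two questions remain. Which upward-closed sets are spectra of weakly aggregable Borel conditions? All countably generated ones are, by Theorem 2, and some others are not, by Corollary 2. And is there a natural class of automata with weak aggregations and decidable delay games that has infinitely many spectra?
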